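# Repeated Large Games That Can Be Learned Only without a Grain of Truth

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a repeated game with a continuum of types can have an equilibrium in which play is learned, although none of its equilibria satisfies absolute continuity. For every discount factor $\lambda\in(0,1)$ we give such a game. It is matching pennies with messages and small side payments. One player has $N$ actions, where $N\ge4$ is even, and bears a cost that is strictly convex in his uniformly distributed type. In every equilibrium the true play is singular with respect to the opponent's belief for all but countably many types, and the type space is not accommodating in the sense of Lehrer and Smorodinsky. If $\lambda N>1$, there is nevertheless an exact equilibrium in which every type is learned and play approaches a mixed equilibrium specific to that type. If $\lambda N<1$, then in every equilibrium almost every type is mispredicted in every period.

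## 1. INTRODUCTION

Suppose that a player with privately known payoffs meets the same opponent again and again. The opponent watches his actions and revises her forecasts by Bayes' rule. We say that the player's type is learned if her short-run forecasts become correct with time.

Kalai and Lehrer (1993) proved that learning takes place when the true distribution of play is absolutely continuous with respect to the belief. We refer to this condition as a grain of truth. It holds in every equilibrium when there are countably many types, each of positive probability.

Lehrer and Smorodinsky (1997) turned to a continuum of types. In their leading example a player tosses a coin whose bias is his type, and the bias is learned although absolute continuity fails. To cover such cases they introduced accommodation, which asks that types behaving almost like the true one have positive probability and that the others be separated from it. Their coin, however, is not derived from optimization, and their Section 6.1 asks when accommodation and best response can hold together.

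This paper asks whether there is a *game* for which one has to go beyond the grain of truth. It is easy to find an *equilibrium* that violates it. If payoffs do not depend on the type and the player is indifferent, each type may toss its own coin. But all types might equally well toss the same coin. We look for a game in which some equilibrium is learned and no equilibrium has a grain of truth.

There is reason to doubt that such a game exists. If a player randomizes and is predicted correctly, then most of the types still considered possible must be exactly indifferent, although their payoffs differ. Foster and Young (2001) showed that learning fails when payoffs are drawn from a density on a small neighborhood of matching pennies.

We show that such a game exists for every discount factor. The type space of our game is not accommodating in any equilibrium either. Whether learning is possible depends on the product of the discount factor $\lambda$ and the number $N$ of the informed player's actions: it is possible if $\lambda N>1$ and impossible if $\lambda N<1$.

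The following example conveys the idea. Let Heads cost the player $\theta^2$, where $\theta$ is his type, and let the opponent be able to pay him amounts that are affine in $\theta$. If she knew that $\theta=w$, she could make him indifferent by paying the tangent $2w\theta-w^2$. If she knows only that $\theta$ lies in an interval of length $\ell$, one affine payment leaves at most two types indifferent. She can pay the remainder by letting him choose from a menu of tangents, but she cannot predict his choice.

The way out is to offer the menu rarely, with probability of order $\ell$, and to magnify it accordingly. We call this an audit. Meanwhile the player discloses his type through slight biases in his penny, and $\ell$ shrinks so fast that audits almost surely cease. From then on he is kept exactly indifferent by the prospect of audits that never come. During an audit the interval can be divided by $N$ in each period, while the debt grows by the factor $1/\lambda$. This is the source of the threshold.

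Section 2 describes the model. Section 3 presents the game and the two main results, which are proved in Section 4. Section 5 shows that the threshold cannot be lowered. The tool is a second-order envelope theorem, valid in any finite repeated game in which the payoffs depend smoothly on a uniformly distributed real type and $\lambda N<1$.

Jordan (1995) showed that, with large type spaces, equilibrium *forecasts* approach the equilibria of the realized game. Actual strategies need not do so (Jordan, 1993). Nachbar (1997, 2005) identified a general conflict between prediction and optimization, and Sandroni (1998) characterized convergence by a condition relating the beliefs to the true play. Positive results have been obtained by smoothing best responses (Noguchi, 2015), by requiring only optimal play to be learnable, as in coordination games (Norman, 2022), and by constructing classes of strategies that contain a grain of truth (Wyeth et al., 2025). In our equilibrium the prior is common, best responses are exact, the limit is mixed and differs from type to type, and a grain of truth is provably unavailable. We know of no earlier example with these properties.

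Several ingredients are borrowed. Menus of tangents are those of Savage (1971), and the accounting of promised payoffs follows Abreu, Pearce, and Stacchetti (1990). Piccione (2002) and Ely and Välimäki (2002) use continuation play to keep an opponent indifferent. Cavounidis et al. (2025) show that mixing is restricted when one strategy must be optimal for many values of a parameter, in their case the discount factor.

## 2. THE MODEL

### 2a. *The Repeated Game*

There are two players, with finite action sets $A$ and $B$, and $N=|A|$. The type $\theta$ of player 1 is drawn uniformly from $T=[0,1)$ and is known only to him. The stage payoffs are $u^\theta(a,b)$ and $v(a,b)$, with $u^\theta$ continuous in $\theta$ on $[0,1]$. Actions are observed, and both players maximize the expected sum of their payoffs discounted by $\lambda\in(0,1)$. We write $h_s$ for the history before period $s=0,1,\dots$.

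Type $\theta$ uses a behavior strategy $f^\theta$, measurable in $\theta$, and player 2 uses $g$. The pair $(f,g)$ is an *equilibrium* if every $f^\theta$ is a best response to $g$ and $g$ is a best response to $f$ under the prior. A *complete information Nash equilibrium* (CINE) for $\theta$ is an equilibrium of the repeated game in which $\theta$ is commonly known.

Two strategy pairs *play $(\varepsilon,l)$-like* each other if the distributions that they induce on the first $l$ periods are within $\varepsilon$ in total variation.

### 2b. *Beliefs and Learning*

Let $\mu_\theta$ be the distribution of the play path under $(f^\theta,g)$. The belief of player 2 is $\tilde\mu=\int\mu_\theta\,d\theta$. It is generated by $(\sigma,g)$, where the *forecast* $\sigma(\cdot\mid h)$ is the posterior mean of $f^\theta(\cdot\mid h)$. The *forecast error* $e_\theta(h)$ is the total variation distance between $\sigma(\cdot\mid h)$ and $f^\theta(\cdot\mid h)$.

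DEFINITION 2.1. Type $\theta$ is *learned* if $e_\theta(h_s)\to0$, $\mu_\theta$-a.s.

This says that $\tilde\mu$ weakly merges to $\mu_\theta$ (Kalai and Lehrer, 1994).

DEFINITION 2.2. A measure $\rho$ is *asymptotically $\varepsilon$-near* $\mu$ if, $\mu$-a.s., $\rho(h_s)>0$ for all $s$ and

$$\left|\frac{\rho(h_{s+1}\mid h_s)}{\mu(h_{s+1}\mid h_s)}-1\right|<\varepsilon\qquad\text{for all large }s.$$

This is Definition 3.3 of Lehrer and Smorodinsky (1997), with the existence of the conditional probabilities made explicit. For $T$ to be *accommodating* (their Definition 3.5b), every $\theta_0$ must have, for every $\varepsilon>0$, a set of types $\theta$ of positive probability for which $\mu_\theta$ is asymptotically $\varepsilon$-near $\mu_{\theta_0}$. Their definition also contains a separation requirement, which we shall not need.

### 2c. *Optimal Actions*

Fix $g$, and let $V_h(\theta)$ be the highest continuation payoff of type $\theta$ after $h$. Put

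$$\Delta_h(\theta,a)=V_h(\theta)-\sum_b g(b\mid h)\,\big[u^\theta(a,b)+\lambda V_{hab}(\theta)\big].\tag{1}$$

This function is nonnegative, uniformly bounded, and continuous in $\theta$. The action $a$ is *optimal* for $\theta$ at $h$ if $\Delta_h(\theta,a)=0$.

Count time from $h$. Telescoping (1) shows that a continuation strategy $\pi$ falls short of $V_h(\theta)$ by

$$E_\pi\sum_{s\ge0}\lambda^s\Delta_{h_s}(\theta,a_s).\tag{2}$$

We call this the *loss* of $\pi$. Thus $\pi$ is optimal if and only if it almost surely uses only optimal actions.

## 3. MATCHING PENNIES WITH A PRIVATE COST

Fix an integer $K\ge2$, and put $N=2K$ and $M=4N^2$. Let $c$ be a twice continuously differentiable function on $[0,1]$ with

$$c(0)=c'(0)=0,\qquad 0<c''\le2.$$

The reader may keep $c(\theta)=\theta^2$ in mind.

Player 1 chooses a penny $x\in\{0,1\}$ and a message $k\in\{1,\dots,K\}$. Player 2 chooses a penny $y\in\{0,1\}$, a transfer of goods $z\in\{-1,1\}$, a transfer of money $m\in\{-1,1\}$, and a signal $r\in\{0,1,2\}$. The payoffs are

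$$u^\theta=\mathbf 1\{x\ne y\}+\eta\,\big[M(\theta z+m)-c(\theta)x\big],\qquad v=\mathbf 1\{x=y\}.$$

We assume throughout that

$$0<72N^2\eta\le1-\lambda,\tag{3}$$

and we denote the repeated game by $\Gamma$.

THEOREM A. *In every equilibrium of $\Gamma$ the following hold.*

(i) *For all but countably many $\theta$, the measures $\mu_\theta$ and $\tilde\mu$ are mutually singular.*

(ii) *For almost every $\theta_0$ and every $\varepsilon>0$, the types $\theta$ for which $\mu_\theta$ is asymptotically $\varepsilon$-near $\mu_{\theta_0}$ form a null set. In particular, $T$ is not accommodating.*

(iii) *Conditionally on any history of positive $\tilde\mu$-probability, there is positive probability, over types and play, of a present or future forecast error of at least $1/(4K)$.*

THEOREM B. *If $\lambda N>1$, then $\Gamma$ has an equilibrium with the following properties for every $\theta\in T$.*

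(i) *Type $\theta$ is learned, and $\tilde\mu$ is asymptotically $\varepsilon$-near $\mu_\theta$ for every $\varepsilon>0$.*

(ii) *For all $\varepsilon>0$ and $l$, $\mu_\theta$-a.s., from some time on the continuation of $(f^\theta,g)$ plays $(\varepsilon,l)$-like a CINE for $\theta$. In this CINE both pennies are fair, and it is not a CINE for any other type.*

Given $\lambda$, one may choose $K>1/(2\lambda)$ with $K\ge 2$, and then choose $\eta$ to satisfy (3). The two theorems therefore answer our question for every discount factor.

*Remark 3.1.* Part (iii) of Theorem A shows that the rare surprises in the equilibrium of Theorem B cannot be avoided. Large errors may cease almost surely, but player 2 is never certain that they have ceased.

*Remark 3.2.* The curvature of $c$ is essential. Suppose that the cost were $\theta$ and that $\lambda\ge1/M$. All types could then toss a fair penny, and player 2 could refund $\theta/\lambda$ in goods, in expectation, in the period after each $x=1$. With a fair penny for player 2 this is an equilibrium, and $\mu_\theta=\tilde\mu$ for all $\theta$.

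## 4. PROOFS OF THEOREMS A AND B

Theorem A rests on two lemmas. The first says that the forecast must be mixed. The second says that three types cannot share the indifference which mixing requires.

LEMMA 1. *In every equilibrium of $\Gamma$, if $\tilde\mu(h)>0$ then $1/4\le\sigma(x=1\mid h)\le3/4$.*

*Proof.* See Appendix.

LEMMA 2. *For any three distinct types there is $\gamma>0$ with the following property. Let $g$ and $h$ be arbitrary, and let $\pi^0$ and $\pi^1$ be continuation strategies that always play $x=0$ and $x=1$, respectively. Then one of the two has loss at least $\gamma$ for one of the three types.*

*Proof.* See Appendix.

*Proof of Theorem A.* Let $S_\theta$ be the set of paths along which every action of player 1 is optimal for $\theta$. These sets are jointly measurable in the type and the path. By (2), a path lies in $S_\theta$ whenever all its initial histories have positive $\mu_\theta$-probability. In particular $\mu_\theta(S_\theta)=1$.

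We claim that, for any three distinct types,

$$\tilde\mu(S_{\theta_1}\cap S_{\theta_2}\cap S_{\theta_3})=0.\tag{4}$$

Take $\gamma$ from Lemma 2, let $D$ be an upper bound for $\Delta/(1-\lambda)$, and choose $l$ with $D\lambda^l\le\gamma/2$.

Let $\tilde\mu(h)>0$. Starting from $h$, define $\pi^0$ and $\pi^1$ by conditioning each mixed action of $\sigma$ on $x=0$ and on $x=1$, respectively. Against $g$ these strategies reach only histories of positive $\tilde\mu$-probability. By Lemma 1 they are well defined there, and they give each action at most four times its probability under $\sigma$.

One of them loses at least $\gamma$ for some $\theta_j$. By (2), this loss is at most $D(P+\lambda^l)$, where $P$ is the probability that the strategy uses an action not optimal for $\theta_j$ within $l$ periods. Hence $P\ge\gamma/(2D)$. Under $\tilde\mu(\cdot\mid h)$ the same event has probability at least $4^{-l}\gamma/(2D)$. This bound does not depend on $h$, so applying it to successive blocks of $l$ periods gives (4).

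By (4), $\sum_{\theta\in F}\tilde\mu(S_\theta)\le2$ for every finite set $F$ of types. Thus $\tilde\mu(S_\theta)=0$ for all but countably many $\theta$. Since $\mu_\theta(S_\theta)=1$, this proves (i).

It also gives

$$\int\!\!\int\mu_{\theta_0}(S_\theta)\,d\theta_0\,d\theta=\int\tilde\mu(S_\theta)\,d\theta=0.$$

So for almost every $\theta_0$ we have $\mu_{\theta_0}(S_\theta)=0$ for almost every $\theta$. But if $\mu_\theta$ is asymptotically $\varepsilon$-near $\mu_{\theta_0}$, then $\mu_{\theta_0}(S_\theta)=1$. This proves (ii).

Suppose that (iii) fails at $h$. There are countably many histories, so there is a set of types $\theta$ of positive measure with the following two properties: $\mu_\theta(h)>0$, and $e_\theta(h')<1/(4K)$ at $h$ and at every extension $h'$ of $h$ with $\mu_\theta(h')>0$.

Let $\pi^x$ play, at each history, an action that is most likely under $\sigma$ among those with penny $x$. By Lemma 1 this action has forecast probability at least $1/(4K)$. By induction on the length of the history, each of the above types gives it positive probability at every history that $\pi^x$ reaches from $h$. Therefore $\pi^0$ and $\pi^1$ are both optimal for all these types, contradicting Lemma 2. ■

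*Proof of Theorem B.* All intervals below are closed on the left and open on the right, and $|I|$ denotes length.

For an interval $I\subset T$, let $\tau_I$ be the tangent to $c$ at its left endpoint. Let $\varphi_I$ be the pointwise maximum of the tangents to $c$ at the points of the closure of $I$. By convexity, if $J\subset I$ then

$$\varphi_J\le\varphi_I\le c\ \text{ on }T,\qquad\text{with equalities on }J.\tag{5}$$

The tangent at $w$ has slope $c'(w)$ and intercept $c(w)-wc'(w)$. Both vanish at $w=0$ and are Lipschitz in $w$ with constant 2. In particular $0\le\varphi_I-\tau_I\le4|I|$ on $T$. Put

$$\kappa_I=\frac{N+2}{|I|}-2,\qquad\text{so that}\qquad \frac N{|I|}\le\kappa_I\le\frac{N+2}{|I|}.$$

*Step 1: The state.* Every history determines an interval $I$, an affine function $L$ of the type (the payment due), and the kind of the coming period. A period is a *signal*, a *report*, or an *audit*. Put $q=1$ in an audit and $q=0$ otherwise. Initially $I=T$, $L=0$, and $q=0$.

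Cut $I$ into $K$ equal *parts*. The action $(x,k)$ *selects* an interval $J\subset I$, as follows.

- In a signal period, $J=I$.
- In a report period, $J$ is the $k$th part.
- In an audit period, $J$ is the left half of the $k$th part if $x=0$, and its right half if $x=1$.

After the period, $I$ is replaced by $J$ and $L$ is replaced by

$$L'=\frac1\lambda\big[x\,\tau_J+q\,\kappa_I(\tau_J-\tau_I)\big].\tag{6}$$

The next period is an audit if and only if $r+x\ge2$.

The periods that are not audits are grouped into *rounds* $n=1,2,\dots$. Round $n$ consists of $n^3$ signal periods followed by one report period, unless an audit breaks it off earlier. Round $n+1$ begins in the first non-audit period after round $n$ has been completed or broken off.

*Step 2: The strategies.* Player 2 draws $y,z,m,r$ independently. The penny $y$ is fair.

She chooses the means of $z$ and $m$ so that $M(\theta\,Ez+Em)=L(\theta)$ identically in $\theta$. This is feasible. Indeed $1/\lambda<N$, so the slope and the intercept of (6) are at most $N[2+2(N+2)]\le M$ in absolute value.

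The length of $J$, and hence $\kappa_J$, is known before player 1 acts. Put

$$p_x=\frac{x+q\kappa_I}{\lambda\kappa_J},\qquad x=0,1.$$

If $q=0$, then

$$p_0=0,\qquad p_1\le N/\kappa_J\le|I|.\tag{7}$$

If $q=1$, then $\kappa_J=N(\kappa_I+2)-2\ge N(\kappa_I+1)$, and so

$$p_0\le p_1\le\frac1{\lambda N}<1.\tag{8}$$

Player 2 may therefore draw $r$ with $\Pr(r=2)=p_0$ and $\Pr(r\ge1)=p_1$. Given the penny $x$, the next period is then an audit with probability $p_x$.

Now consider a type $\theta\in I$, and let $j(\theta)$ be the index of the part that contains it.

- In an audit period he selects the half that contains $\theta$.
- In a report period he sends $k=j(\theta)$ and tosses a fair penny.
- In a signal period of round $n$ he sends a uniformly random message and, independently, plays $x=1$ with probability

$$\frac12+\frac{j(\theta)-\bar\jmath}{4Kn},\tag{9}$$

where $\bar\jmath$ is the current posterior mean of $j(\theta)$.

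The posterior depends only on the strategy in earlier periods, so (9) is a legitimate recursive definition. A type outside $I$ plays $(0,1)$. A type who follows this strategy always has $\theta\in J$.

*Step 3: Player 2 best responds.* At every history, whatever player 2 has done, the posterior is carried by $I$ and has a constant positive density on each part. This follows by induction. In a signal period the likelihood of each action is positive and depends only on $j(\theta)$. After a report or an audit the posterior is uniform on $J$. In particular, it is uniform on $I$ at the beginning of every round.

It follows that the forecast of $x$ is always exactly $1/2$. In signal periods this is due to the centering in (9), and in report periods it is immediate. In audit periods it holds because the two halves of each part are equally likely. Thus all strategies of player 2 give her the same payoff.

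*Step 4: Player 1 best responds.* Since $y$ is fair, type $\theta$ seeks to maximize $E\sum_s\lambda^s[L_s(\theta)-c(\theta)x_s]$. Define the promise

$$W=L+q\,\kappa_I(\varphi_I-\tau_I),$$

evaluated at $\theta$. It is bounded over all histories, and it is initially 0.

Let $W'$ be the next promise. Given the history and any action $(x,k)$, equation (6) and the definition of $p_x$ yield

$$\lambda EW'=\lambda L'+(x+q\kappa_I)(\varphi_J-\tau_J)=x\varphi_J+q\kappa_I(\varphi_J-\tau_I).$$

Consequently,

$$L-cx+\lambda EW'=W-x\,(c-\varphi_J)-q\kappa_I(\varphi_I-\varphi_J).\tag{10}$$

By (5), the right side is at most $W$, with equality if $\theta\in J$. Multiply (10) by $\lambda^s$, take expectations, and sum over $s$. Every strategy yields at most 0, and the prescribed one yields 0. Hence $(f,g)$ is an equilibrium.

*Step 5: Audits cease.* Fix $\theta$. All probabilities now refer to $\mu_\theta$.

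By (8), every run of audit periods ends almost surely, so every round takes place. Between the beginnings of two consecutive rounds there is a report or an audit. Hence $|I|\le K^{1-n}$ during round $n$.

By (7), the probability that some period of round $n$ is followed by an audit is at most $(n^3+1)K^{1-n}$. This is summable. By the Borel–Cantelli lemma, there are almost surely only finitely many audit periods.

*Step 6: Learning.* In a signal period of round $n$, the probability (9) is within $1/(4n)$ of $1/2$. So along signal periods the forecast error tends to 0, and the ratio in Definition 2.2 tends to 1.

In a report period the ratio equals the posterior probability of the true part, and the error equals one minus this probability. It remains to show that this probability tends to 1.

Condition on the history at the beginning of round $n$, and fix $j\ne j(\theta)$. Let $R$ be the posterior odds of part $j$ against the true part, and set $R=0$ if the round is broken off. Initially $R=1$. In each signal period the probabilities $\alpha,\alpha'$ that the two parts assign to $x=1$ differ by at least $\delta=1/(4Kn)$. The conditional expectation of the new value of $\sqrt R$ is therefore at most its old value times

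$$\sqrt{\alpha\alpha'}+\sqrt{(1-\alpha)(1-\alpha')}\le\sqrt{1-\delta^2}\le e^{-\delta^2/2}.$$

After $n^3$ signal periods, $E\sqrt R\le\exp(-n/(32K^2))$. The sum of these bounds over $j$ and $n$ is finite. Hence the odds of all the false parts at the report periods tend to 0 almost surely. Together with Step 5, this proves (i).

*Step 7: The limit.* Consider a history in round $n$ with $\theta\in I$, and let $\tau$ be the tangent to $c$ at $\theta$. Define a strategy pair for the continuation game as follows.

Both pennies are always fair, and $r=0$. Player 2 pays $L$ in the first period, and thereafter pays $x\tau/\lambda$, where $x$ is player 1's preceding penny. Player 1's messages follow a fixed schedule, the one that $f^\theta$ would follow if no further audit occurred.

Since $\tau(\theta)=c(\theta)$, both players are indifferent among all their strategies, and the pair is a CINE for $\theta$. Any other type $\theta'$ has $\tau(\theta')<c(\theta')$ and gains by always playing $x=0$.

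Along the histories that this pair can reach, compare its one-period distribution with that of $(f^\theta,g)$. The pennies of player 1 differ by at most $1/(4n)$. The signals $r$ differ by at most $|I|$, by (7). The slopes and the intercepts of the payments differ by at most $2N|I|$, so the distributions of $z$ and of $m$ each differ by at most $N|I|/M\le|I|/2$.

Over $l$ periods the total variation distance is thus at most

$$l\left(\frac1{4n}+2K^{1-n}\right),$$

which tends to 0. Together with Step 5, this proves (ii). ■

## 5. IMPATIENT PLAYERS

The construction used $\lambda N>1$ to make audits end. We now show that no construction can succeed when $\lambda N<1$.

By the envelope theorem (see Milgrom and Segal, 2002), the optimal strategies of almost every type have the same first derivative of payoff with respect to the type. In general their second derivatives may differ, since the value function acquires curvature from the player's later choices. An impatient player with few actions cannot make enough choices for this to happen.

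THEOREM C. *Consider any game of Section 2 in which $u^\theta(a,b)$ is twice continuously differentiable in $\theta$ on $[0,1]$, and let $g$ be any strategy of player 2. If $\lambda N<1$, then for almost every $\theta$ and every history $h$, the quantity*

$$E_\pi\sum_{s\ge0}\lambda^s\,\frac{\partial^2u^\theta}{\partial\theta^2}(a_s,b_s)$$

*is the same for all continuation strategies $\pi$ that are optimal for $\theta$ at $h$.*

*Proof.* Write $\ddot u^\theta$ for the second derivative in $\theta$. There is a constant $C$ that bounds the first two derivatives, in $\theta$, of the payoff of every continuation strategy. Hence $V_h(\theta)+C\theta^2/2$ is convex, with slopes in $[-C,2C]$.

A convex function has a second-order Taylor expansion almost everywhere, and the integral of its second derivative is at most the increase of its slope. So $V_h$ has such an expansion almost everywhere, and its second derivative $Q_h$ satisfies

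$$\int_0^1|Q_h(\theta)|\,d\theta\le4C\qquad\text{for every }h.\tag{11}$$

Discard the types at which some $V_h$ has no second-order expansion. Discard also the isolated zeros of each function $\Delta_h(\cdot,a)$, which are countably many. Only a null set has been removed.

Let $\theta$ be a remaining type, and let $a$ be optimal for $\theta$ at $h$. By (1), $\Delta_h(\cdot,a)$ has a second-order expansion at $\theta$. Its zeros accumulate at $\theta$, so all coefficients of the expansion vanish. Therefore

$$Q_h(\theta)=\sum_b g(b\mid h)\,\big[\ddot u^\theta(a,b)+\lambda Q_{hab}(\theta)\big].$$

Iterating along an optimal continuation strategy $\pi$, with time counted from $h$, gives

$$Q_h(\theta)=E_\pi\sum_{s<t}\lambda^s\ddot u^\theta(a_s,b_s)+\lambda^tE_\pi Q_{h_t}(\theta).\tag{12}$$

For a sequence $\mathbf a\in A^t$, let $E_{\mathbf a}$ denote expectation when player 1 plays $\mathbf a$ after $h$, regardless of what he observes. Put

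$$Z_t(\theta)=\sum_{\mathbf a\in A^t}E_{\mathbf a}|Q_{h_t}(\theta)|.$$

The probability of a continuation history under $\pi$ is at most the product of the probabilities of player 2's actions in it. Hence $|E_\pi Q_{h_t}(\theta)|\le Z_t(\theta)$ for every $\pi$.

The expectations $E_{\mathbf a}$ do not depend on $\theta$, so (11) gives $\int Z_t\le4CN^t$. Since $\lambda N<1$, the series $\sum_t\lambda^tZ_t$ is integrable. Thus $\lambda^tZ_t(\theta)\to0$ outside a null set, which may be chosen common to all $h$.

Letting $t\to\infty$ in (12), we find that the quantity in the theorem equals $Q_h(\theta)$ for every optimal $\pi$. ■

The theorem makes no assumption on the payoffs of player 2 or on the number of her actions. She may thus stand for any group of opponents whose types are independent of $\theta$.

COROLLARY. *If $\lambda N<1$, then in every equilibrium of $\Gamma$, for almost every $\theta$, we have $e_\theta(h)\ge1/4$ at every history with $\mu_\theta(h)>0$. In particular, almost no type is learned.*

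*Proof.* In $\Gamma$ we have $\ddot u^\theta=-\eta c''(\theta)x$ with $c''>0$. By Theorem C, for almost every $\theta$ and every $h$, all optimal continuation strategies give the same value to $E\sum_s\lambda^sx_s$.

This value is at least 1 for a strategy that starts with $x=1$. It is at most $\lambda/(1-\lambda)<1$ for one that starts with $x=0$. So all optimal actions at $h$ have the same penny, and the penny of $f^\theta$ is deterministic wherever $\mu_\theta(h)>0$.

For almost every $\theta$, each such history also has $\tilde\mu(h)>0$. Lemma 1 completes the proof. ■

The bound in Theorem C is sharp for every even $N\ge4$. In the equilibrium of Theorem B, each type has an optimal strategy that never plays $x=1$ and another that starts with $x=1$.

## 6. CONCLUSION

We have exhibited games in which exactly optimizing players can learn one out of a continuum of distinct mixed equilibria, and in which they can do so only without a grain of truth.

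### 6.1. *The Two Versions of Accommodation*

Lehrer and Smorodinsky define accommodation both for a belief (their Definition 3.5a) and for a set of types (their Definition 3.5b). Their theorem on games assumes the second. The first holds whenever $\tilde\mu$ is itself asymptotically $\varepsilon$-near the truth for every $\varepsilon$.

When $\lambda N>1$, the game $\Gamma$ separates the two. The first is compatible with best response, by Theorem B, and the second is not, by Theorem A. The reason is that the true type has no lasting neighbors: almost every other type is eventually excluded by the play.

### 6.2. *Open Questions*

We have not settled the borderline case $\lambda N=1$. Also, the uninformed player in $\Gamma$ bears no cost of the transfers, and Step 3 uses her indifference. It would be of interest to know whether Theorem B survives when transfers are costly. Finally, we do not know whether Theorem C extends to derivatives of higher order.

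## APPENDIX

Here we restate and prove the two lemmas of Section 4.

LEMMA 1. *In every equilibrium of $\Gamma$, if $\tilde\mu(h)>0$ then $1/4\le\sigma(x=1\mid h)\le3/4$.*

*Proof.* The stage payoff $u^\theta$ differs from $\mathbf 1\{x\ne y\}$ by at most $\eta(2M+1)\le\zeta$, where $\zeta=9N^2\eta$.

A type with $\mu_\theta(h)>0$ plays optimally from $h$ on. He can secure $(1/2-\zeta)/(1-\lambda)$ by tossing a fair penny forever. His expected discounted number of mismatches is therefore at least $(1/2-2\zeta)/(1-\lambda)$. Averaging over types, the continuation payoff of player 2 is at most $(1/2+2\zeta)/(1-\lambda)$.

Let $p=\sigma(x=1\mid h)$. Player 2 can guess the likelier penny at $h$ and toss a fair penny thereafter. This gives her

$$\max(p,1-p)+\frac{\lambda}{2(1-\lambda)}.$$

She too plays optimally from $h$ on. Hence, by (3),

$$\max(p,1-p)\le\frac12+\frac{2\zeta}{1-\lambda}\le\frac34.\qquad■$$

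LEMMA 2. *For any three distinct types there is $\gamma>0$ with the following property. Let $g$ and $h$ be arbitrary, and let $\pi^0$ and $\pi^1$ be continuation strategies that always play $x=0$ and $x=1$, respectively. Then one of the two has loss at least $\gamma$ for one of the three types.*

*Proof.* Let $\theta_1<\theta_2<\theta_3$, and write $\theta_2=w\theta_1+(1-w)\theta_3$. Let $d(\theta)$ be the payoff of $\pi^1$ minus that of $\pi^0$. Then $d(\theta)+\eta c(\theta)/(1-\lambda)$ is affine in $\theta$, and so

$$d(\theta_2)-wd(\theta_1)-(1-w)d(\theta_3)=\frac{\eta}{1-\lambda}\big[wc(\theta_1)+(1-w)c(\theta_3)-c(\theta_2)\big].$$

The right side is positive, by strict convexity, and does not depend on $g$, $h$, or the two strategies. Denote it by $2\gamma$. Then $|d(\theta_j)|\ge\gamma$ for some $j$, and the worse of the two strategies has loss at least $\gamma$ for $\theta_j$. ■
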